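# Stability of Nonsingleton Turnpikes in Discrete-Time Optimal Control

Claude

*Autonomous unpublished manuscript*

We consider a discrete-time control system on a compact metric space, given by a closed constraint set $\Omega$ and a bounded upper semicontinuous objective function $v$. Zaslavski proved that a turnpike consisting of one interior stationary point survives small time-dependent perturbations of $v$ and $\Omega$. We obtain the same conclusion for every turnpike whose dynamics has no nonconstant continuous eigenfunction, including weakly mixing chaotic turnpikes. We keep his bound on the accumulated payoff and the continuity of $v$ at the turnpike, and we weaken interiority to local controllability. For recurrent turnpikes whose states can be joined in a common number of steps, the eigenfunction condition is also necessary for stability to hold for all objective functions.

## 1 Preliminaries and the Stability Result

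Let $(X,\rho)$ be a compact metric space, and let $\rho_1$ be the sum metric on $X\times X$. We write $A^r$ for the closed $r$-neighborhood of a set $A$ in either space, and $\|\cdot\|$ for the supremum norm.

For $A\subset X\times X$, an *$A$-program* is a finite or infinite sequence $\{x_t\}$ all of whose *steps* $(x_t,x_{t+1})$ lie in $A$. Its *length* is the number of steps. An $\{\Omega_t\}$-program satisfies $(x_t,x_{t+1})\in\Omega_t$.

Fix a nonempty closed set $\Omega\subset X\times X$ and a bounded upper semicontinuous function $v:X\times X\to\mathbb R$. Our first assumption is the following.

**(B1)** There are $\mu\in\mathbb R$ and $\bar c>0$ such that every $\Omega$-program $\{x_t\}_{t=0}^T$ satisfies
$$\sum_{t=0}^{T-1}v(x_t,x_{t+1})\le T\mu+\bar c .$$
Moreover, some $\Omega$-program $\{x_t\}_{t=0}^\infty$ is *good*, which means that $\sum_{t<T}v(x_t,x_{t+1})-T\mu$ is bounded in $T$.

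The *turnpike* $H\subset\Omega$ is the closure of the set of all limit points of the sequences $\{(x_t,x_{t+1})\}_{t=0}^\infty$, taken over all good programs. By compactness, the two coordinate projections of $H$ are the same set $K\subset X$. Put
$$d(x,y)=\rho_1((x,y),H),\qquad \Gamma_\lambda=\Omega\cap H^\lambda\quad(\lambda>0),\qquad \Gamma_\infty=\Omega .$$

**(B2)** The function $v$ is continuous at each point of $H$, and there is an integer $m\ge1$ with the following property. For each $\epsilon>0$ there is $r>0$ such that, for every $H$-program $\{\xi_t\}_{t=0}^m$ and all $x,y$ with $\rho(x,\xi_0),\rho(y,\xi_m)\le r$, some $\Omega$-program $\{z_t\}_{t=0}^m$ from $x$ to $y$ satisfies $\rho(z_t,\xi_t)\le\epsilon$ for all $t$.

This controllability condition holds with $m=1$ if $H$ lies in the interior of $\Omega$. It may also hold when $\Omega$ has empty interior. For instance, it holds with $m=2$ for the second-order constraint $\Omega=\{((a,b),(b,b'))\}$ on $X=[0,1]^2$.

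A *$(\lambda,\delta)$-perturbation* on $[0,T]$ is a sequence $\{(u_t,\Omega_t)\}_{t=0}^{T-1}$ of functions on $X\times X$ and subsets of $X\times X$ with two properties.

**(P1)** $\|u_t-v\|\le\delta$ and $\Omega_t\subset\Omega^\delta$ for all $t$.

**(P2)** For each $\Gamma_\lambda$-program $\{y_t\}_{t=a}^b$ with $[a,b]\subset[0,T]$ and $b-a\ge m$, some $\{\Omega_t\}$-program $\{z_t\}_{t=a}^b$ with the same endpoints satisfies
$$\sum_{t=a}^{b-1}v(z_t,z_{t+1})\ge\sum_{t=a}^{b-1}v(y_t,y_{t+1})-(b-a)\delta .$$

Property (P2) is automatic if $\Gamma_\lambda\subset\Omega_t$ for all $t$, but it also allows the constraints to change at the turnpike itself.

The *payoff* of an $\{\Omega_t\}$-program is $\sum u_t(x_t,x_{t+1})$. The program is *$M$-optimal* if its payoff is within $M$ of the supremum over all $\{\Omega_t\}$-programs with the same time interval and endpoints.

Let $l_1,l_2\in\{0,\dots,T\}$ and $M\ge0$. An $\{\Omega_t\}$-program $x=\{x_t\}_{t=0}^T$ is an *$(l_1,l_2,M)$-solution* if some $\{\Omega_t\}$-program on $[0,l_1]$ leads from $x_0$ to $K$ and one of the following holds:

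- (fixed endpoint) $x$ is $M$-optimal, and some $\{\Omega_t\}$-program on $[T-l_2,T]$ leads from $K$ to $x_T$;
- (free endpoint) $l_2=0$, and the payoff of $x$ is within $M$ of the supremum over all $\{\Omega_t\}$-programs on $[0,T]$ starting at $x_0$.

We call the turnpike *stable* if for all $\lambda,\epsilon>0$ there are $\delta>0$ and a natural number $L_0$ with the following property. For all $T,l_1,l_2,M$, every $(l_1,l_2,M)$-solution $x$ of every $(\lambda,\delta)$-perturbation on $[0,T]$ satisfies (S1) and (S2) below, with
$$L=L_0\,(1+l_1+l_2+\lceil M\rceil).$$

**(S1)** $\operatorname{Card}\{t\in\{0,\dots,T-1\}: d(x_t,x_{t+1})>\epsilon\}\le L$.

**(S2)** Suppose that $T>2L$ and that all segments of $x$ of length at most $L$ are $\delta$-optimal (which is automatic if $M\le\delta$). Then there are integers $\tau_1\in[0,L]$ and $\tau_2\in[T-L,T]$ with
$$d(x_t,x_{t+1})\le\epsilon\qquad(\tau_1\le t<\tau_2).$$
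One can take $\tau_1=0$ when $\rho(x_0,K)\le\delta$, and $\tau_2=T$ when $\rho(x_T,K)\le\delta$.

An *eigenfunction* of $H$ is a continuous function $f:K\to\mathbb C$ such that, for some $\zeta\in\mathbb C$ with $|\zeta|=1$,
$$f(y)=\zeta f(x)\qquad\text{for all }(x,y)\in H.$$

**Theorem 1.1** *Assume (B1) and (B2). If every eigenfunction of $H$ is constant, then the turnpike is stable.*

Zaslavski [11, Chap. 2] treats the case in which $H=\{(\bar x,\bar x)\}$ is an interior point of $\Omega$ and every $\Omega_t$ contains a fixed neighborhood of this point. (Perturbations of the objective function alone were studied in [10].) His assumptions (A1)–(A3) imply ours, so Theorem 1.1 contains Theorems 2.2–2.5, 2.7 and 2.8 of [11]. Even in that case it says more: $\delta$ is independent of $l_1,l_2,M$, and $L$ is linear in them.

**Example 1.2** Let $F$ be a continuous, topologically weakly mixing map of a compact set $K\subset X$ onto itself. Let $\Omega$ be a closed neighborhood of its graph, and let $v\le0$ be continuous and vanish exactly on the graph. Then $H$ is this graph. If $f$ is an eigenfunction, then $|f(x)-f(y)|$ is invariant under the transitive map $F\times F$, so it is identically zero. Hence the turnpike is stable. This applies to $v(x,y)=-|y-4x(1-x)|^p$ on $[0,1]^2$ for every $p>0$.

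Nonsingleton turnpikes are also considered in [11, Chap. 4]. As far as we know, the discrete-time stability results available for general compact turnpikes concern unconstrained problems and control the proportion of exceptional times, rather than their number and location. For unperturbed problems, bounds of type (S1) follow from strict dissipativity, and local controllability is a standard hypothesis in that theory [5, 6, 9]. Semicontinuity of the closely related Aubry set of a Lagrangian is studied in [3].

For finite $X$, the hypothesis of Theorem 1.1 means that the graph $H$ is strongly connected and aperiodic. This condition is familiar from max-plus cyclicity theory [1].

## 2 Extensions and Converse Results

The converse results use a reachability assumption, which is trivially true if $\Omega=X\times X$.

**(B3)** There is $l\ge1$ such that any point of $K$ can be joined to any point of $K$ by an $\Omega$-program of length $l$.

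The next theorem characterizes stability for an individual objective function. It also shows that, when stability fails, exceptional times can be forced to have positive density.

**Theorem 2.1** *Assume (B1)–(B3). The following properties are equivalent.*

*(i) The turnpike is stable.*

*(ii) For each $\epsilon>0$ there are $\gamma>0$ and $N$ such that every $\Omega$-program of length at least $N$, with endpoints in $K$ and $\gamma$-optimal for the unperturbed data $(v,\Omega)$, is a $\Gamma_\epsilon$-program.*

*If they fail, there is $\epsilon>0$ with the following property. For every $\delta>0$ there are a periodic sequence $\{z_t\}\subset X$ and constants $\theta,A_0>0$ such that, for*
$$u_t=v-\delta\rho_1(\,\cdot\,,(z_t,z_{t+1})),\qquad \Omega_t=\Omega, \tag{2.1}$$
*every $M$-optimal program $\{x_t\}_{t=0}^T$ with endpoints in $K$ satisfies*
$$\operatorname{Card}\{t: d(x_t,x_{t+1})>\epsilon\}\ge\theta T-A_0(1+M). \tag{2.2}$$
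*They do fail whenever $H$ has a nonconstant eigenfunction with finite range.*

We now fix the turnpike and vary the objective function. Call a nonempty closed set $H\subset\Omega$ *recurrent* if the limit points of the step sequences of $H$-programs $\{x_t\}_{t=0}^\infty$ are dense in $H$. For such a set, let $\mathfrak A$ be the space of continuous functions $v\le0$ on $X\times X$ with zero set $H$, equipped with the uniform metric. It is a $G_\delta$ subset of $C(X\times X)$, and hence a Baire space. Each $v\in\mathfrak A$ satisfies (B1) with $\mu=0$ and has turnpike $H$.

**Theorem 2.2** *Let $H\subset\Omega$ be recurrent, and assume (B3) and the controllability condition in (B2).*

*(a) If all eigenfunctions are constant, the turnpike is stable for every $v\in\mathfrak A$.*

*(b) If some nonconstant eigenfunction has finite range, the turnpike is stable for no $v\in\mathfrak A$.*

*(c) In the remaining case, it is stable for all $v$ in a dense $G_\delta$ subset of $\mathfrak A$ and unstable for all $v$ in a dense subset of $\mathfrak A$.*

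Thus, under these assumptions, the condition on $H$ in Theorem 1.1 cannot be weakened. For smooth objective functions, the instability in case (c) disappears under a geometric condition on $K$.

**Theorem 2.3** *Let $X\subset\mathbb R^k$ carry the Euclidean metric and assume (B1). Suppose that $H$ lies in the interior of $\Omega$ in $\mathbb R^{2k}$ and that $v$ is $C^1$ near $H$. Suppose also that $K$ is a $C^1$ submanifold or has finite one-dimensional Hausdorff measure (as it always does for $k=1$). If every eigenfunction with finite range is constant, in particular if $K$ is connected, then the turnpike is stable. Under (B3), stability conversely implies that every eigenfunction with finite range is constant.*

## 3 Three Lemmata

In Sects. 3–6 we assume (B1) and (B2). Let $\Sigma$ be the compact space of $H$-programs $\{\xi_t\}_{t\in\mathbb Z}$, and let $S$ be the shift, $(S\xi)_t=\xi_{t+1}$. Every finite $H$-program extends to an element of $\Sigma$.

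Put $c=\mu-v$; this function is lower semicontinuous. The *cost* of a sequence $x=\{x_t\}_{t=a}^b$ is $C(x)=\sum_{t=a}^{b-1}c(x_t,x_{t+1})$. Let $\phi(y)$ be the infimum of the costs of finite $\Omega$-programs ending at $y$, with length zero allowed. Then $-\bar c\le\phi\le0$, and the bounded function
$$g(x,y)=c(x,y)+\phi(x)-\phi(y)$$
is nonnegative on $\Omega$. The *loss* of $x$ is
$$G(x)=\sum_{t=a}^{b-1}g(x_t,x_{t+1})=C(x)+\phi(x_a)-\phi(x_b). \tag{3.1}$$
An infinite $\Omega$-program is good exactly when its total loss is finite.

The function $\phi$ is a storage function in the sense of dissipativity theory [5]. The first lemma adapts to our constrained setting some known properties of subsolutions on the Aubry set; compare [12].

**Lemma 3.1** *The function $\phi$ is continuous at each point of $K$, and $g=0$ on $H$. For each $(x,y)\in H$ and each $\beta>0$, some $\Gamma_\beta$-program from $y$ to $x$ has loss at most $\beta$.*

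*Proof* Fix $(x,y)\in H$. Choose $e_k\to(x,y)$ such that $e_k$ is a limit point of the steps of a good program $x^k$. A diagonal argument gives $\xi^k\in\Sigma$ with $(\xi_0^k,\xi^k_1)=e_k$, and arbitrarily large times $s$ with
$$\rho(x^k_{s+j},\xi^k_j)\le1/k\qquad(|j|\le k).$$
Choose two such times $s_k$ and $t_k\ge s_k+2k$. Take them so large that, from time $s_k-k$ on, $x^k$ is a $\Gamma_{1/k}$-program with loss at most $1/k$.

Passing to a subsequence, we may assume that $\xi^k\to\xi\in\Sigma$ and $\phi(x^k_{s_k+j})\to a_j$ for each $j$. Then $(\xi_0,\xi_1)=(x,y)$, and the continuity of $c$ at points of $H$ gives
$$a_{j+1}=a_j+c(\xi_j,\xi_{j+1}). \tag{3.2}$$

Let $y_k\to\xi_j$. By (B2), for large $k$ there are $\Omega$-programs of length $m$ from $x^k_{s_k+j-m}$ to $y_k$ and from $y_k$ to $x^k_{s_k+j+m}$ which converge to the corresponding segments of $\xi$. Their losses are nonnegative, so (3.1) and (3.2) yield
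$$\limsup_k\phi(y_k)\le a_j\le\liminf_k\phi(y_k).$$
Thus $\phi$ is continuous at $\xi_j$ and $\phi(\xi_j)=a_j$. By (3.2), $g(x,y)=0$. In particular, $g$ is continuous at each point of $H$.

Finally, use (B2) to go from $\xi_1$ to $x^k_{s_k+1+m}$, follow $x^k$ up to $x^k_{t_k-m}$, and use (B2) again to reach $\xi_0$. The loss of this program and the largest distance of its steps from $H$ both tend to zero as $k\to\infty$. ∎

By Lemma 3.1, (B2) and compactness, for each $\beta>0$ there is $r(\beta)>0$ with two properties. First,
$$|\phi(y)-\phi(x)|\le\beta\qquad\text{if }x\in K,\ \rho(x,y)\le r(\beta). \tag{3.3}$$
Second, if $\xi\in\Sigma$ and $\rho(x,\xi_t),\rho(y,\xi_{t+m})\le r(\beta)$, there is a $\Gamma_\beta$-program $z=\{z_i\}_{i=t}^{t+m}$ from $x$ to $y$ with
$$G(z)\le\beta,\qquad\sum_{i=t}^{t+m-1}\rho_1((z_i,z_{i+1}),(\xi_i,\xi_{i+1}))\le\beta. \tag{3.4}$$
We call such a program a *$\beta$-link*.

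The second lemma is a version of [11, Lemma 2.9] and is proved in the same way.

**Lemma 3.2** *For each $r>0$ there are $\delta_0>0$ and a natural number $P$ such that every $\Omega^{\delta_0}$-program of length $P$ with no point in $K^r$ has cost at least $1$.*

*Proof* Suppose not. Fix $P$ and let $\delta_0\to0$. By compactness and lower semicontinuity, we obtain an $\Omega$-program of length $P$ and cost at most $1$ whose points are at distance at least $r$ from $K$. By (B1), each of its initial segments has cost at most $1+\bar c$. Letting $P\to\infty$ along a subsequence, we obtain a good program which stays at distance at least $r$ from $K$. This contradicts the definition of $H$. ∎

We now introduce the main tool, the cost of switching from one motion on the turnpike to another while keeping the clock fixed. For $\lambda\in(0,\infty]$, let $h^\lambda_n(x,y)\in[0,\infty]$ be the infimum of the losses of $\Gamma_\lambda$-programs of length $n$ from $x$ to $y$. For $\xi,\eta\in\Sigma$, the sequence $h_n^\lambda(\xi_0,\eta_n)$ is nonincreasing, because $g=0$ on $H$. Set
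$$D_\lambda(\xi,\eta)=\lim_{n\to\infty}h^\lambda_n(\xi_0,\eta_n),\qquad D=D_\infty .$$
This resembles the barrier defining Mather's pseudometric (see [3]). The difference is that the target $\eta_n$ moves with time, so $D_\lambda$ can distinguish two phases of the same orbit.

**Lemma 3.3** *Let $\lambda\in(0,\infty]$ and $\xi,\eta,\omega\in\Sigma$.*

*(a) $D_\lambda(S\xi,S\eta)=D_\lambda(\xi,\eta)$.*

*(b) $D_\lambda(\xi,\omega)\le D_\lambda(\xi,\eta)+D_\lambda(\eta,\omega)$.*

*(c) If $0<\beta\le\lambda$ and $\rho(\xi_0,\eta_0)\le r(\beta)$, then $D_\lambda(\xi,\eta)\le\beta$.*

*(d) If $D_\lambda$ is finite everywhere, then it is continuous, and $h_n^\lambda(\xi_0,\eta_n)\to D_\lambda(\xi,\eta)$ uniformly on $\Sigma\times\Sigma$.*

*Proof* (a) Prefixing the step $(\xi_0,\xi_1)$ shows that $D_\lambda(\xi,\eta)\le D_\lambda(S\xi,S\eta)$.

For the converse, suppose that $D_\lambda(\xi,\eta)<\infty$ and let $0<\beta<\lambda$. Take a $\Gamma_\lambda$-program $w$ of some length $n$ from $\xi_0$ to $\eta_n$ with $G(w)\le D_\lambda(\xi,\eta)+\beta$. Choose $Q\ge1$ such that among any $Q+1$ points of $X$, two are within $r(\beta)$ of each other.

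By Lemma 3.1 there is a $\Gamma_\lambda$-program from $\xi_0$ to $\xi_0$ which begins with the step $(\xi_0,\xi_1)$ and has loss at most $\beta/Q$. Let $p$ be the length of this loop. There are $0\le i<j\le Q$ with
$$\rho(\eta_{n+ip},\eta_{n+jp})\le r(\beta).$$
Run the loop $j-i$ times, then run $w$, and then follow $\eta$ from $\eta_n$ to $\eta_{n+ip}$. The elapsed time is $n+jp$, so a $\beta$-link takes us to $\eta_{n+jp+m}$ at time $n+jp+m$.

The resulting program is at $\xi_1$ at time $1$ and has loss at most $D_\lambda(\xi,\eta)+3\beta$. Deleting its first step gives $D_\lambda(S\xi,S\eta)\le D_\lambda(\xi,\eta)+3\beta$, and $\beta$ is arbitrary.

(b) Concatenation gives
$$h^\lambda_{n+k}(\xi_0,\omega_{n+k})\le h^\lambda_n(\xi_0,\eta_n)+h^\lambda_k(\eta_n,\omega_{n+k}).$$
Let $k\to\infty$, apply (a), and then let $n\to\infty$.

(c) Use a $\beta$-link from $\xi_0$ to $\eta_m$.

(d) Continuity follows from (b) and (c). Fix $(\xi,\eta)$ and $0<\beta<\lambda$. By (a), there is $n$ with $h_n^\lambda(\xi_m,\eta_{m+n})\le D_\lambda(\xi,\eta)+\beta$. Adding a $\beta$-link at each end shows that, for all $(\xi',\eta')$ near $(\xi,\eta)$,
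$$h^\lambda_{n+2m}(\xi'_0,\eta'_{n+2m})\le D_\lambda(\xi,\eta)+3\beta\le D_\lambda(\xi',\eta')+4\beta .$$
A finite cover of $\Sigma\times\Sigma$ and monotonicity in $n$ give uniform convergence. ∎

We record three consequences.

- By (b) and (c), $D_\lambda(\xi,\eta)$ depends only on $(\xi_0,\eta_0)$. We therefore also regard $D_\lambda$ as a function on $K\times K$.
- By (a), every $\Omega$-program on $[a,b]$ from $\xi_a$ to $\eta_b$ has loss at least $D(\xi,\eta)$.
- By (d), $D_\lambda$ is finite if and only if all pairs of points of $K$ are joined by $\Gamma_\lambda$-programs of one common length. In particular, (B3) is equivalent to the finiteness of $D$.

## 4 Auxiliary Results on the Switching Cost

By Lemma 3.3,
$$\Delta_\lambda(x,y)=\min\{1,\ D_\lambda(x,y)+D_\lambda(y,x)\}$$
is a continuous pseudometric on $K$. Part (a) of the next lemma rests on the classical relation between isometric factors and eigenfunctions. Part (b) is akin to the description of chain mixing in [8].

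**Lemma 4.1** *Let $\lambda\in(0,\infty]$.*

*(a) If all eigenfunctions are constant, then $D_\lambda\equiv0$.*

*(b) If all eigenfunctions with finite range are constant, then for each $\alpha>0$ any two points of $K$ are joined by a finite chain in $K$ whose consecutive $\Delta_\lambda$-distances are less than $\alpha$. In particular, $D_\lambda$ is finite.*

*Proof* Let $Z$ be the compact metric space obtained from $(K,\Delta_\lambda)$ by identifying points at distance zero. By Lemma 3.3(a), the rule $R[x]=[y]$ for $(x,y)\in H$ defines an isometry of $Z$ onto itself. A continuous eigenfunction of $R$ lifts to an eigenfunction of $H$.

(a) Suppose that $Z$ contains points $z\ne z'$, and choose $F\in C(Z)$ with $F(z)\ne F(z')$. The closure of $\{R^n:n\in\mathbb Z\}$ in the isometry group of $Z$ is a compact abelian group. On this group the continuous function $U\mapsto F(Uz)-F(Uz')$ is not identically zero, so its Fourier coefficient at some character $\chi$ is nonzero. Integrating against Haar measure, put
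$$f(y)=\int\overline{\chi(U)}\,F(Uy)\,dU .$$
Then $f$ is continuous, $f\circ R=\chi(R)f$ and $f(z)\ne f(z')$. This is a contradiction.

(b) Being joined by such a chain is an equivalence relation on $Z$ with open classes. There are finitely many classes, and $R$ permutes them. A permutation matrix is unitary, so if there were at least two classes it would have a nonconstant eigenvector. This would give a nonconstant eigenfunction with finite range. For the last assertion, take $\alpha=1$ and use Lemma 3.3(b). ∎

When $D$ is finite, we consider the following property.

**(Gap)** For each $\epsilon>0$ there is $\gamma>0$ such that, for all $\xi,\eta\in\Sigma$ and $a<b$, every $\Omega$-program on $[a,b]$ from $\xi_a$ to $\eta_b$ with loss at most $D(\xi,\eta)+\gamma$ is a $\Gamma_\epsilon$-program.

**Lemma 4.2** *Let $D$ be finite.*

*(a) (Gap) is equivalent to property (ii) of Theorem 2.1.*

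*(b) (Gap) implies that $D_\lambda=D$ for every $\lambda>0$.*

*(c) If $D\equiv0$, then (Gap) holds.*

*Proof* (a) By (3.1), an $\Omega$-program of length $n$ from $\xi_0$ to $\eta_n$ is $\gamma$-optimal for $(v,\Omega)$ exactly when its loss is at most $h^\infty_n(\xi_0,\eta_n)+\gamma$.

By Lemma 3.3(d), all sufficiently long $\gamma/2$-optimal programs of this kind have loss at most $D(\xi,\eta)+\gamma$. Hence (Gap) implies (ii). Conversely, a program as in (Gap) can be prolonged along $\eta$ to any greater length without changing its loss, and the prolonged program is $\gamma$-optimal. Hence (ii) implies (Gap).

(b) Apply (Gap) with $\epsilon=\lambda$ to programs whose losses tend to $D(\xi,\eta)$.

(c) If (Gap) fails for some $\epsilon$, there are $\Omega$-programs $w^k$ with endpoints in $K$ and $G(w^k)\le2^{-k}$, each having a step outside $H^\epsilon$. Since $D\equiv0$, Lemma 3.3(d) lets us join the end of $w^k$ to the start of $w^{k+1}$ with loss at most $2^{-k}$. The concatenation is a good program with infinitely many steps outside $H^\epsilon$. This contradicts the definition of $H$. ∎

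## 5 A Basic Lemma and the Proof of Theorem 1.1

**Lemma 5.1** *If $D$ is finite and (Gap) holds, then the turnpike is stable.*

*Proof* Fix $\lambda,\epsilon>0$. Let $\gamma$ be given by (Gap) for $\epsilon/2$, and put
$$\beta=\min\{\gamma/10,\lambda\},\qquad r=r(\beta),\qquad E_n(\xi,\eta)=D(\xi,\eta)-\phi(\xi_0)+\phi(\eta_n).$$
Each $E_n$ is continuous on $\Sigma\times\Sigma$. For a $(\lambda,\delta)$-perturbation write $\tilde C(x)=\sum(\mu-u_t(x_t,x_{t+1}))$. On sequences of length $n$ we have $|\tilde C-C|\le n\delta$.

*Step 1: comparison programs.* By Lemmas 3.3 and 4.2(b), there is an integer $N>2m$ such that
$$h^\lambda_{n-2m}(\xi_m,\eta_{n-m})< D(\xi,\eta)+\beta\qquad(n\ge N,\ \xi,\eta\in\Sigma).$$
Let $n\ge N$, and let $y,y'\in X$ satisfy
$$\rho(y,\xi_0)\le r,\qquad\rho(y',\eta_n)\le r. \tag{5.1}$$
Adding two $\beta$-links and using (3.1) and (3.3), we obtain a $\Gamma_\lambda$-program of length $n$ from $y$ to $y'$ with cost at most $E_n(\xi,\eta)+5\beta$.

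By (P2), on every subinterval of $[0,T]$ of length $n$ there is then an $\{\Omega_t\}$-program $z$ from $y$ to $y'$ with
$$\tilde C(z)\le E_n(\xi,\eta)+5\beta+2n\delta\le B_0+2n\delta, \tag{5.2}$$
where $B_0=\max D+\bar c+5\beta$. We call $z$ a *bridge*. Any two points $y,y'\in K^r$ satisfy (5.1) for suitable $\xi,\eta$.

*Step 2: long absences from $K^r$.* Take $P,\delta_0$ from Lemma 3.2, and put $B_1=(2N+P)(1+\|c\|)$. Let $x$ be an $\Omega^{\delta_0}$-program on $[a,b]$ with $x_t\notin K^r$ for $a+N\le t\le b-N$. All but at most $2N+P$ of its steps can be grouped into blocks of length $P$ inside this range. Hence
$$C(x)\ge(b-a)/P-B_1. \tag{5.3}$$
Fix an integer $N'\ge4P(B_0+B_1)$.

*Step 3: short excursions.* Let $x$ be an $\Omega$-program of length $n$ whose endpoints $y,y'$ satisfy (5.1) and which has a step with $d\ge\epsilon$. Extend it by $\beta$-links from $\xi_{-m}$ and to $\eta_{n+m}$. By (Gap), $G(x)+2\beta>D(\xi,\eta)+10\beta$. By (3.1) and (3.3),
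$$C(x)>E_n(\xi,\eta)+6\beta. \tag{5.4}$$

There is $\delta_1>0$ such that, for $n\le N'$, inequality (5.4) holds for all $\Omega^{\delta_1}$-programs with the same properties. Otherwise we could take counterexamples $(x^k,\xi^k,\eta^k)$ with $\delta_1\to0$ and a common $n$, and pass to a limit. Since $C$ is lower semicontinuous and $E_n$ is continuous, the limit would be an $\Omega$-program violating (5.4).

Now set
$$\delta=\min\Big\{\delta_0,\ \delta_1,\ r,\ \frac1{6P},\ \frac{\beta}{6N'}\Big\},\qquad \kappa=\min\Big\{\frac1{4P},\ \frac\beta{2N'}\Big\}>\delta .$$
Let $x$ be an $(l_1,l_2,M)$-solution of a $(\lambda,\delta)$-perturbation, and let $V=\{t:x_t\in K^r\}$. If $V\neq\emptyset$, put $\tau_1=\min V$ and $\tau_2=\max V$.

*Step 4: the end intervals.* Let $I$ be $[0,\tau_1]$ or $[\tau_2,T]$, or let $I=[0,T]$ if $V=\emptyset$. Suppose that its length $n$ is at least $N+l_1+l_2$. We replace $x$ on $I$ as follows.

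If the left end of $I$ is not in $V$, we begin with the given program of length $l_1$ from $x_0$ to $K$. If the right end is not in $V$, we finish with the given program of length $l_2$ from $K$ to $x_T$; in the free endpoint case we instead finish at any point of $K$. We fill the remaining time with a bridge.

The new segment has $\tilde C\le(l_1+l_2)(\|c\|+1)+B_0+2n\delta$. By (5.3), the old one has $\tilde C\ge n/P-B_1-n\delta$. The improvement is at most $M$, and $3\delta\le1/(2P)$. In all cases, therefore,
$$n\le W:=N+l_1+l_2+2P\big(M+B_0+B_1+(l_1+l_2)(\|c\|+1)\big).$$

Choose $L_0$, independently of $l_1,l_2,M$, so that $L\ge2W+N+M/\kappa$. If $V=\emptyset$ or $\tau_2-\tau_1<N$, then $T\le L$, and there is nothing to prove. We exclude these cases from now on.

*Step 5: the middle interval.* Choose points $\tau_1=t_0<\dots<t_q=\tau_2$ of $V$ with all gaps at least $N$ and with $q$ as large as possible. By maximality, no interval $[t_i+N,t_{i+1}-N]$ meets $V$.

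Call $[t_i,t_{i+1}]$ *bad* if $x$ has a step with $d>\epsilon$ on it. Replace $x$ by a bridge on a bad interval of length $n$.

- If $n\le N'$, then by (5.2) and (5.4) the payoff increases by at least $\beta-3n\delta\ge\beta/2\ge\kappa n$.
- If $n>N'$, then by (5.2) and (5.3) it increases by at least $n/(2P)-B_0-B_1\ge n/(4P)\ge\kappa n$.

These replacements can be made simultaneously, so the total length of the bad intervals is at most $M/\kappa$. Together with Step 4, this proves (S1).

Moreover, a bad interval has length at most $L$, and $x$ is not $\delta$-optimal on it because $\kappa>\delta$. Under the hypothesis of (S2) there are therefore no bad intervals. Since $\tau_1\le W$, $T-\tau_2\le W$ and $\delta\le r$, all assertions of (S2) follow. ∎

*Proof of Theorem 1.1* Lemma 4.1(a) gives $D\equiv0$. Lemma 4.2(c) then gives (Gap), and Lemma 5.1 applies. ∎

## 6 Proof of Theorem 2.1

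By (B3), $D$ is finite. Lemmas 4.2(a) and 5.1 show that (ii) implies (i). For the converse, apply (S2) to the unperturbed data with $l_1=l_2=0$ and $M=\delta$.

Now suppose that (ii), and hence (Gap), fails. To prove (2.2), we let a weak bias act over long intervals, so that it pays for repeated switches of bounded cost. This is the mechanism of the Imry–Ma argument [7].

*Step 1: the perturbation.* Choose $\epsilon$ such that (Gap) fails for $2\epsilon$. Given $\delta>0$, choose $\beta>0$ with $(5+2\delta)\beta\le\delta\epsilon/2$, and put $r=r(\beta)$. Shifting and prolonging a program which violates (Gap), we obtain $\xi,\eta\in\Sigma$, an integer $n\ge1$ and an $\Omega$-program $\{w_t\}_{t\in\mathbb Z}$ with
$$w_t=\xi_t\ \ (t\le-n),\qquad w_t=\eta_t\ \ (t\ge n),\qquad G(w)\le D(\xi,\eta)+\beta,\qquad d(w_0,w_1)>2\epsilon .$$

Put $B=\max D+\beta+l\|g\|$. Choose an integer $R>n+m+l$ with $\delta r(R-n-m)\ge2B$, and put $p=2R+l$. Let $z_t=w_{t-R}$ for $0\le t\le2R$. By (B3), this extends to a $p$-periodic $\Omega$-program $z$, whose loss over one period is at most $B$. Define $u_t$ by (2.1).

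For fixed endpoints, maximizing the payoff amounts to minimizing
$$J(x)=G(x)+\delta\sum_t\rho_1((x_t,x_{t+1}),(z_t,z_{t+1})),$$
which is a sum of nonnegative terms.

Let $x$ be $M$-optimal on $[0,T]$ with endpoints in $K$, and put $k=\lfloor(T-l)/p\rfloor$. We may assume that $k\ge1$, since smaller $T$ are covered by enlarging $A_0$. By (B3), one can go from $x_0$ to $z_l\in K$ in $l$ steps, follow $z$ until time $kp$, follow an $H$-program until time $T-l$, and then go to $x_T$. Comparison with this program gives
$$J(x)\le kB+A+M, \tag{6.1}$$
where $A=(2l+p)(\|g\|+2\delta\operatorname{diam}X)$.

*Step 2: counting periods.* For the period with index $j\in\{0,\dots,k-1\}$, write $y_s=x_{jp+R+s}$ for $|s|\le R$. Call this period *tracked* if there are $a\in[-R,-n-m]$ and $b\in[n+m,R]$ with $\rho(y_a,\xi_a)\le r$ and $\rho(y_b,\eta_b)\le r$.

An untracked period contributes at least $\delta r(R-n-m)\ge2B$ to $J(x)$. By (6.1), at least $k/2-(A+M)/(2B)$ periods are tracked.

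Consider a tracked period with $d(y_0,y_1)\le\epsilon$. Extending $\{y_s\}_{s=a}^b$ by two $\beta$-links shows that its loss is at least $D(\xi,\eta)-2\beta$. Its step $(y_0,y_1)$ is at distance more than $\epsilon$ from $(w_0,w_1)$. This segment therefore contributes at least
$$D(\xi,\eta)-2\beta+\delta\epsilon$$
to $J(x)$.

Replace it by a $\beta$-link from $y_a$ to $w_{a+m}$, then the program $w$, and then a $\beta$-link from $w_{b-m}$ to $y_b$. By (3.4), the new contribution is at most $D(\xi,\eta)+3\beta+2\delta\beta$. The gain is at least $\delta\epsilon/2$, so there are at most $2M/(\delta\epsilon)$ such periods. Consequently,
$$\operatorname{Card}\{t:d(x_t,x_{t+1})>\epsilon\}\ge\frac k2-\frac{A+M}{2B}-\frac{2M}{\delta\epsilon}.$$
This proves (2.2) with $\theta=1/(2p)$.

*Step 3: the last assertion.* Let $f$ be a nonconstant eigenfunction with eigenvalue $\zeta$. Extend it continuously to $X$ and put $e(x,y)=|f(y)-\zeta f(x)|$, so that $e=0$ on $H$. For $\xi,\eta\in\Sigma$, every sequence $\{x_t\}_{t=0}^n$ from $\xi_0$ to $\eta_n$ satisfies
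$$\sum_{t=0}^{n-1}e(x_t,x_{t+1})\ge|f(\eta_n)-\zeta^nf(\xi_0)|=|f(\eta_0)-f(\xi_0)|. \tag{6.2}$$

If $f$ has finite range on $K$, choose the extension to be locally constant near $K$. Then $e=0$ on $H^\lambda$ for some $\lambda>0$. By (6.2), $D_\lambda(\xi,\eta)=\infty$ whenever $f(\xi_0)\ne f(\eta_0)$. Lemma 4.2(b) shows that (Gap) fails. ∎

## 7 Proofs of Theorems 2.2 and 2.3

*Proof of Theorem 2.2* Parts (a) and (b) follow from Theorems 1.1 and 2.1. We prove (c). For every $v\in\mathfrak A$ we have $\phi=0$ and $g=-v$.

Let $f$ be a nonconstant eigenfunction, let $e$ be as in (6.2), and choose $\xi,\eta\in\Sigma$ with $f(\xi_0)\ne f(\eta_0)$. For $v\in\mathfrak A$ and $\kappa>0$, the function $v'=v-\kappa\sqrt e$ belongs to $\mathfrak A$. By (6.2), the loss for $v'$ of any $\Gamma_\lambda$-program $x$ of length $n$ from $\xi_0$ to $\eta_n$ satisfies
$$G(x)\,\max_{H^\lambda}\sqrt e\ \ge\ \kappa\,|f(\eta_0)-f(\xi_0)| .$$
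Hence, for $v'$, we have $D_\lambda(\xi,\eta)\to\infty$ as $\lambda\to0$, whereas $D$ is finite. By Lemma 4.2 and Theorem 2.1, the turnpike is unstable for $v'$. Letting $\kappa\to0$ shows that such functions are dense.

Next, let $\mathcal O_j$ be the set of $v\in\mathfrak A$ for which $\sup_{K\times K}h_n^\infty<1/j$ for some $n$. It is open, because replacing $v$ by $v'\in\mathfrak A$ changes the loss of a program of length $n$ by at most $n\|v-v'\|$.

To see that $\mathcal O_j$ is dense, take $v\in\mathfrak A$ and $\kappa>0$, and choose $\lambda>0$ with $v\ge-\kappa$ on $H^\lambda$. By Lemmas 4.1(b) and 3.3(d), all pairs of points of $K$ are joined by $\Gamma_\lambda$-programs of a common length $n$. For
$$v'=\min\{v+\kappa,0\}-\alpha d\in\mathfrak A,\qquad\alpha>0,$$
these programs have loss at most $n\alpha\lambda$. Thus $v'\in\mathcal O_j$ for small $\alpha$, and $\|v'-v\|\le\kappa+\alpha\|d\|$.

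On the dense $G_\delta$ set $\bigcap_j\mathcal O_j$ we have $D\equiv0$. There the turnpike is stable by Lemmas 4.2(c) and 5.1. ∎

*Proof of Theorem 2.3* Assumption (B2) holds with $m=1$, and the converse assertion is contained in Theorem 2.1. For the direct assertion it suffices, by Lemmas 4.2(c) and 5.1, to show that $D\equiv0$. We use a Sard-type argument of the kind developed for the Mather quotient; see [3, 4].

Let $(x^-,x),(x,x^+)\in H$. For $y$ in a ball about $x$, whose radius can be chosen independently of these points, we have
$$0\le g(x^-,y)+g(y,x^+)=c(x^-,y)+c(y,x^+)-c(x^-,x)-c(x,x^+).$$
The right-hand side is a $C^1$ function of $y$ with minimum zero at $y=x$, so its gradient vanishes there. Since $\nabla v$ is uniformly continuous near $H$, the right-hand side is $o(|y-x|)$ uniformly.

Both values of $g$ above are nonnegative, and $D(y,x)\le g(y,x^+)$ if $y\in K$. Hence $\Delta_\infty(x,y)=o(|x-y|)$ uniformly on $K\times K$.

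Fix $x_0\in K$ and put $F=\Delta_\infty(x_0,\cdot)$. Then $|F(x)-F(y)|\le\Delta_\infty(x,y)$. If $K$ is a $C^1$ submanifold, then $F$ has zero derivative, so $F(K)$ is finite. If $K$ has finite one-dimensional Hausdorff measure, cover it by arbitrarily small sets with bounded sum of diameters. This shows that $F(K)$ has Lebesgue measure zero.

Suppose that $F(x_1)>0$ for some $x_1\in K$. In both cases the compact set $F(K)$ omits an interval of some length $\alpha>0$ inside $(0,F(x_1))$. Then no chain with consecutive $\Delta_\infty$-distances less than $\alpha$ joins $x_0$ to $x_1$, contrary to Lemma 4.1(b). Thus $D\equiv0$. ∎

**Example 7.1** Both alternatives in Theorem 2.2(c) occur in a simple family. Let $X=\mathbb R/\mathbb Z$, $\Omega=X\times X$ and $v(x,y)=-\rho(y,x+\alpha)^p$ with $p>0$. The turnpike is the graph of the rotation by $\alpha$.

Dividing a change of phase into $n$ equal parts gives $h^\infty_n\le n^{1-p}$. Hence $D\equiv0$ for $p>1$. For $p\le1$, subadditivity gives $D(x,y)=\rho(x,y)^p$. This value is attained by a single step at distance $\rho(x,y)$ from $H$, so (Gap) fails. The turnpike is therefore stable if and only if $p>1$.

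## References

1. M. Akian, S. Gaubert, C. Walsh, Discrete max-plus spectral theory, arXiv:math/0405225.
2. P. Bernard, Connecting orbits of time dependent Lagrangian systems, *Ann. Inst. Fourier* 52 (2002). (Background on fixed-time versus free-time minimizers, the distinction behind the switching cost of Sect. 3.)
3. P. Bernard, On the Conley decomposition of Mather sets, arXiv:0807.1593.
4. A. Fathi, A. Figalli, L. Rifford, On the Hausdorff dimension of the Mather quotient, *Comm. Pure Appl. Math.* 62 (2009).
5. T. Faulwasser, L. Grüne, Turnpike properties in optimal control: an overview of discrete-time and continuous-time results, arXiv:2011.13670.
6. L. Grüne, M. A. Müller, On the relation between strict dissipativity and turnpike properties, *Systems Control Lett.* 90 (2016).
7. Y. Imry, S.-k. Ma, Random-field instability of the ordered state of continuous symmetry, *Phys. Rev. Lett.* 35 (1975).
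8. D. Richeson, J. Wiseman, Chain recurrence rates and topological entropy, *Topology Appl.* 156 (2008).
9. E. Trélat, C. Zhang, Integral and measure-turnpike properties for infinite-dimensional optimal control systems, *Math. Control Signals Systems* 30 (2018).
10. A. J. Zaslavski, Turnpike properties of approximate solutions for discrete-time control systems, *Commun. Math. Anal.* 11(2) (2011), 36–45.
11. A. J. Zaslavski, *Stability of the Turnpike Phenomenon in Discrete-Time Optimal Control Problems*, SpringerBriefs in Optimization, Springer, 2014.
12. M. Zavidovique, Strict sub-solutions and Mañé potential in discrete weak KAM theory, arXiv:0905.0615.
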